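# Merging Private Models That Share Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that are merged often share a seed, a data order, or early training steps. Each can be differentially private (DP) while their average is not. Yin, Zaheer and Li observed that random selection, which returns one of the $N$ input models, is private however the inputs are correlated. We ask whether other merging rules have this property, and how much better they can be. Under pure DP, random selection is essentially the only one. Under approximate DP there are better rules, and we determine their advantage up to absolute constants. Suppose a merger may add an overhead $(\varepsilon,\delta)$ to the guarantee of its inputs, with $\delta\le 1/(4N)$. On tasks that it solves with probability at least $1/2$, the largest factor by which it can beat every rule that reads one model is
$$\Theta\Big(e^{\varepsilon}+\sqrt{N/L}+\varepsilon(e^{\varepsilon}-1)N/L\Big),\qquad L=\varepsilon+\log(1/\delta).$$

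## 1 Introduction

A provider that holds several private models trained on one dataset may want to combine them without returning to the data. Yin, Zaheer and Li [1] propose two ways to do so. Random selection (RS) outputs one model, chosen independently of the data. Linear combination (LC) outputs a weighted average.

The two guarantees rest on different assumptions. The LC accountant needs independent training noise. The RS accountant needs only the privacy profile of each input, so it also covers models that share randomness. The difference matters. If $Z$ is suitably scaled Gaussian noise, then $\hat\mu+Z$ and $\hat\mu-Z$ are both private estimates of an empirical mean $\hat\mu$, yet their average is $\hat\mu$.

RS pays for this robustness by ignoring all but one model. This raises our question: *is random selection the only merging rule that is private for every correlation among its inputs, and if not, how much can another rule gain?*

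Our contributions are as follows.

- We define the *overhead* of a merger, which governs its privacy under arbitrary correlation (Section 3).
- We show that, under pure DP, a merger with overhead $\varepsilon$ is dominated within a factor $e^\varepsilon$ by RS followed by post-processing. RS is the only unanimous merger that preserves a given pure privacy level (Section 4).
- Our main result determines the largest possible gain over RS for all $N\ge2$, $\varepsilon\ge0$ and $\delta\le1/(4N)$. Section 5 gives the upper bound, and Section 6 gives mergers that attain it. The gain is of order $\sqrt{N/\log(1/\delta)}$ for large $N$ even when $\varepsilon=0$.

## 2 Related Work and Preliminaries

**Merging Private Models.** Existing guarantees for combining several models use information about their joint law. Checkpoint averaging [2] relies on the privacy of the whole training trajectory. Liu et al. [3] merge models trained on disjoint datasets, and the LC analysis in [1] assumes independent runs. That marginal privacy does not imply joint privacy is the principle behind secret sharing. Alabi and Nuradha [4] give a recent quantum version. Section 7 discusses the closest characterization results.

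**Differential Privacy.** For probability measures $P,Q$, let
$$\mathcal H_\varepsilon(P,Q)=\sup_S\{P(S)-e^\varepsilon Q(S)\}.$$

**Definition 2.1** (Differential privacy [5]). A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,Q$ on any two neighboring datasets satisfy $\mathcal H_\varepsilon(P,Q)\le\delta$. When $\delta=0$ it is called $\varepsilon$-DP.

**Concentration.** We use two standard inequalities [6]. Logarithms are natural.

- *Bennett.* Let $T$ be a sum of independent centered variables, each bounded by $w$ in absolute value, with total variance at most $\sigma^2$. Then $\log\mathbb E e^{\lambda T}\le(\sigma^2/w^2)(e^{\lambda w}-1-\lambda w)$ for $\lambda\ge0$.
- *Azuma–Hoeffding.* Let $T$ be a sum of $n$ adapted variables with nonnegative conditional means, each lying in an interval of length $r$. Then $\Pr(T\le-a)\le e^{-2a^2/(nr^2)}$ for $a\ge0$.

## 3 Problem Formulation

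Let $N\ge2$. Model $\theta_i(D)$ takes values in a finite set $\mathcal X_i$, and $\mathcal X=\prod_i\mathcal X_i$. We make no assumption on the joint law of the models. A *merger* is a Markov kernel $h(y\mid x)$ from $\mathcal X$ to a finite set $\mathcal Y$. We write $hP$ for the image of a measure $P$, and $P\equiv Q$ when $P$ and $Q$ have the same $N$ marginals.

**Definition 3.1.** A merger has *overhead* $(\varepsilon,\delta)$ if $\mathcal H_\varepsilon(hP,hQ)\le\delta$ for all probability measures $P\equiv Q$.

**Overhead as an Accounting Rule.** The definition concerns only perfectly private inputs, but it controls the general case.

**Proposition 3.2.**

1. Suppose $h$ has overhead $(\varepsilon,\delta)$ and each $\theta_i$ is $(\varepsilon_0,\delta_0)$-DP. Then, for any joint law, the merged output is $\big(\varepsilon_0+\varepsilon,\ e^\varepsilon\delta_0+(e^{\varepsilon_0}+\delta_0)\delta\big)$-DP.
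2. Fix any budgets $(\varepsilon_i,\delta_i)$. Suppose the merged output is $(\varepsilon',\delta')$-DP for all inputs that meet these budgets, whatever their joint law. Then $h$ has overhead $(\varepsilon',\delta')$.

The proof is in Appendix A.1. By the second part, our upper bounds apply to every merger that is certified from the privacy parameters of its inputs alone.

**The Baseline.** A *selection rule* is RS followed by post-processing:
$$h(y\mid x)=\sum_{i=1}^N\pi_i\,h_i(y\mid x_i),$$
where $\pi$ is a probability vector and the $h_i$ are Markov kernels. Every selection rule has overhead $(0,0)$.

A *task* consists of a law $\mu$ on $\mathcal X$ and a score $s:\mathcal X\times\mathcal Y\to[0,1]$. The *value* of a merger is
$$\operatorname{val}(h)=\sum_{x,y}\mu(x)h(y\mid x)s(x,y).$$
Put
$$v_i(a,y)=\mathbb E_\mu[s(x,y)\mid x_i=a],\qquad m_i(a)=\max_yv_i(a,y),\qquad V=\max_i\mathbb E_\mu m_i(x_i),$$
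with $v_i(a,y)=0$ when $\mu_i(a)=0$. Then $V$ is the largest value of a selection rule, even one tuned to the task.

**Definition 3.3.** The *gain* $G(N,\varepsilon,\delta)$ is the supremum of $1/V$ over all finite alphabets and all tasks on which some merger with overhead $(\varepsilon,\delta)$ has value at least $1/2$.

**Theorem 3.4** (Main result). Let $N\ge2$, $\varepsilon\ge0$ and $0\le\delta\le1/(4N)$. Put $L=\varepsilon+\log(1/\delta)$, with $L=\infty$ when $\delta=0$, and
$$\Phi=e^\varepsilon+\sqrt{\frac NL}+\varepsilon(e^\varepsilon-1)\frac NL .$$
Then $c\,\Phi\le G(N,\varepsilon,\delta)\le C\,\Phi$ for absolute constants $c,C>0$.

The theorem is assembled in Appendix A.6 from the results below. Three cases show its content.

| Overhead | Gain over random selection |
|---|---|
| $(\varepsilon,0)$ | $\Theta(e^\varepsilon)$, for every $N$ |
| $(0,\delta)$ | $\Theta\big(1+\sqrt{N/\log(1/\delta)}\big)$ |
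| $(1,\delta)$ | $\Theta\big(1+N/\log(1/\delta)\big)$ |

## 4 Merging under Pure Privacy

We first show that, when $\delta=0$, access to more models does not increase the gain.

**Theorem 4.1.** If $h$ has overhead $(\varepsilon,\delta)$, then $\operatorname{val}(h)\le(e^\varepsilon+|\mathcal Y|\delta)V$ on every task. Moreover, there is a selection rule $g$ with
$$h(y\mid x)\le(e^\varepsilon+|\mathcal Y|\delta)\,g(y\mid x)\qquad\text{for all }x,y.$$
In particular, the mergers with overhead $(0,0)$ are exactly the selection rules.

When all input and output alphabets coincide, call $h$ *unanimous* if it returns $z$ on every input $(z,\dots,z)$. Both RS and LC have this property. It singles out RS as defined in [1].

**Corollary 4.2.** Let $h$ be unanimous. Suppose that, for one $\varepsilon_0\ge0$, its output is $\varepsilon_0$-DP whenever each input is $\varepsilon_0$-DP, whatever their joint law. Then $h$ outputs $x_I$ for a random index $I$ independent of $x$.

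Both results are proved in Appendix A.2.

### 4.1 Case Study: Mean Estimation

Definition 3.1 also makes sense for real-valued models. Let $\theta_i\sim\mathcal N(\hat\mu,\sigma_i^2)$, with $\sigma_1$ the smallest scale. For independent noise, [1] shows that LC improves on RS.

The same marginals arise if each $\theta_i$ is obtained from $\theta_1$ by adding fresh noise. Under that coupling, any merger is a post-processing of $\theta_1$. Hence a merger with overhead $(\varepsilon,\delta)$ lands in a given neighborhood of $\hat\mu$ with probability at most $e^\varepsilon p+\delta$, where $p$ is the corresponding probability for this post-processing. A gain that grows with $N$ therefore needs models that are not all noisy versions of one of them.

## 5 Limits of Merging under Approximate Privacy

Theorem 4.1 says little when $|\mathcal Y|$ is much larger than $1/\delta$, as it is when the output is a model. The next result does not depend on the alphabets.

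**Theorem 5.1.** Let $h$ have overhead $(\varepsilon,\delta)$, and fix a task.

1. We have $\operatorname{val}(h)\le N(e^\varepsilon V+\delta)$.
2. Suppose $0<V\le\frac12$. Let $t,\Lambda>0$, $R\ge1$ and $q\in(0,1]$ satisfy $tV\le\frac12$ and $q\log(1+t)\le4$. Put
$$\eta=\exp\Big\{q\Big[\log(1+t)+15NtV\log(1+t)+\frac N{R^2}-\log\Lambda\Big]\Big\}.$$
Then
$$(1-\eta)\big(1+t(\operatorname{val}(h)-V)\big)\le(1+2tRV)(e^\varepsilon+\Lambda\delta).\tag{1}$$

The proof (Appendix A.3) turns a successful merger into an attack. Draw $N$ tuples from $\mu$. Choosing one whole tuple gives the same marginals as taking each coordinate from a different tuple. For each output $y$, we reweight the draw toward tuples on which $y$ scores well. One extra tuple cancels the effect of this reweighting on the marginals.

A small $\delta$ lets us use large weights. The costs of the two reweightings, of order $NtV\log(1+t)$ and $N/R^2$, produce the third and second terms of $\Phi$.

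## 6 Mergers That Beat Random Selection

In both constructions the models hold different partial descriptions of a secret. The merger outputs a random labeling of all secrets together with a guess for the label of the true one. One may think of the labeling as a random test point. The privacy guarantee covers all input tuples, including those that describe no common secret.

### 6.1 Merging by Agreement

The secret $c$ is uniform on $[k]^N$. Model $i$ holds all coordinates of $c$ except the $i$th, as in the number-on-the-forehead model [7]. Thus $x_i$ is a line in direction $i$. For any tuple $x$ of such lines, put
$$n_c(x)=|\{i:c\in x_i\}|,\qquad \beta_c(x)=\frac{(n_c(x)-1)_+}{N-1}.$$
We will see that $\sum_c\beta_c(x)\le1$. The merger works as follows.

1. Draw a uniformly random function $f:[k]^N\to[M]$.
2. For each $c$, set $\ell=f(c)$ with probability $\frac34\beta_c(x)$. With the remaining probability, draw $\ell$ uniformly.
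3. Output $(f,\ell)$.

**Theorem 6.1.** Let $0<\delta\le1/(4N)$, and let $M$ be an integer with $1\le M\le\varepsilon(e^\varepsilon-1)(N-1)/(72L)$. This merger has overhead $(\varepsilon,\delta)$. For large $k$, it has value at least $0.6$ on a task with $V\le2/M$.

Changing the coupling can move the entire distribution $\mathbb E\beta$, but it moves each entry by at most $1/(N-1)$. Hashing turns this entrywise bound into indistinguishability, in the spirit of the leftover hash lemma [8] and the privacy blanket [9]. The proof is in Appendix A.4.

### 6.2 Merging by Debiased Votes

For $\varepsilon=0$ we use a kernel that is a sum of $N$ *signed* terms, one for each model. Its image depends only on the marginals. The difficulty is to make the sum nonnegative with high probability on every input.

**The Votes.** Let $M=2^m$ with $m\ge2$ even, and let $\mathbb G=\mathbb F_2^m$. Define
$$\chi(z)=(-1)^{z_1z_2+z_3z_4+\dots+z_{m-1}z_m},\qquad \nu(z)=\frac{1+\chi(z)}{M+\sqrt M},\qquad \psi(z)=\frac{(\sqrt M+1)\chi(z)-1}{\sqrt M}.$$
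Then $\nu$ is a noise distribution and $\psi$ inverts it in expectation. The pair plays the role of Hadamard response and its unbiased decoder [10].

**The Models.** Take a finite connected bipartite graph whose vertices are *points* and *blocks*. Each block has a type in $[N]$ and degree $k$. Each point has exactly one neighbor of each type. The girth exceeds $N(w+1)$, for an integer parameter $w$.

We add edge sets, and vertex sets, modulo 2. Write $\partial c$ for the set of odd-degree vertices of an edge set $c$, and fix a point $o$. The secret is uniform among edge sets $c$ with $\partial c=o+e$ for some point $e$. Model $x_i$ is $c$ plus the edge from $e$ to its block of type $i$. The alphabet $\mathcal X_i$ consists of all edge sets with boundary $o+B$ for some block $B$ of type $i$. These edge sets are the vertices of the mod-2 homology cover of the graph, used for a different purpose in [11].

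**The Merger.** Draw $b$ uniformly from $\mathbb G$, and independently draw $\tau(\xi)\sim\nu$ for each edge $\xi$. Write $\tau(c)=\sum_{\xi\in c}\tau(\xi)$. The label of a secret $c$ is $b+\tau(c)$. Put
$$Z_i=b+\tau(x_i),\qquad p_x(\ell)=\frac1{4M}+\frac3{4N}\sum_{i=1}^N\psi(\ell+Z_i).$$
The numbers $p_x(\ell)$ sum to one over $\ell\in\mathbb G$. If they are all nonnegative, draw $\ell\sim p_x$. Otherwise draw $\ell$ uniformly. Output $(b,\tau,\ell)$.

**Theorem 6.2.** Let $0<\delta\le1/(4N)$ and $M^2\le N/(81\log(1/\delta))$. For large $k$ and $w$, this merger has overhead $(0,\delta)$, and it has value at least $0.6$ on a task with $V\le3/M$.

The proof (Appendix A.5) shows that, on any input, the votes form a submartingale in a suitable order, up to a negligible error. The order depends on the input.

Both tasks can be posed with private inputs at any level $\varepsilon_0>0$. Let the dataset hold $n$ copies of the secret. Mechanism $i$ computes $x_i$ from each record, applies $\varepsilon_0$-randomized response, and returns the most frequent report. As $n\to\infty$, the law of the models tends to $\mu$ in total variation, so $\operatorname{val}(h)$ and $V$ converge.

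## 7 Comparison with Related Composition and Characterization Results

**Independent Inputs.** Composition [12] and private selection [13] assume fresh randomness. So do Jiang, Zhang and Joshi [14], who optimize the private majority of binary outputs and find that choosing one output at random is optimal when no extra budget is allowed. With independent inputs, releasing two models only doubles the budget and already has unbounded gain, as the task of computing $x_1+x_2 \bmod M$ shows. Under arbitrary correlation, Theorem 3.4 gives a finite gain for every budget in its range.

**Rules That Depend Only on Marginals.** The case $\varepsilon=\delta=0$ of Theorem 4.1 is essentially known. It is the description of measurements on a product of simplices in Barrett's generalized probabilistic theories [15]. Corollary 4.2 is a privacy analogue of Gibbard's random dictatorship theorem [16]. Bounded indistinguishability [17] studies single tests that cannot separate laws with equal low-order marginals.

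To our knowledge, the approximate problem with large outputs has not been studied, and it behaves differently. Take $M=64$ in Theorem 6.2. For large $N$, this gives a merger with overhead $(0,e^{-\Omega(N)})$ whose distance from every selection rule, in total variation averaged over $\mu$, exceeds $1/2$. The exact characterization therefore fails to be stable even under exponentially small error.

## 8 Conclusion, Limitations, and Future Directions

When nothing is known about the correlation among private models, random selection is optimal under pure DP up to a factor $e^\varepsilon$. Under approximate DP it can be beaten, and Theorem 3.4 gives the order of the best possible improvement.

The constants in that theorem are large, and (1) is the explicit form of the upper bound. Our constructions use designed tasks and very large alphabets. They establish sharpness, and we do not claim a gain for trained neural networks. Arbitrary correlation is also a worst case, since checkpoints of one run have further structure. It remains open whether an efficient merger attains the bound at $\varepsilon=0$, and which natural prediction tasks admit a gain.

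## A Complete Proofs

We write $\mathbf 1_x$ for the unit mass at $x$, and use two facts throughout.

First, nonnegative measures on the $\mathcal X_i$ with a common total mass are the marginals of a measure on $\mathcal X$. A rescaled product is one such measure.

Second, let $h$ have overhead $(\varepsilon,\delta)$, let $A\equiv B$ be nonnegative measures of mass $a$, and let $0\le\varphi\le\Lambda$. Then
$$\sum_y\varphi(y)\,hA(y)\le e^\varepsilon\sum_y\varphi(y)\,hB(y)+\Lambda a\delta,\tag{2}$$
because $\sum_y(hA(y)-e^\varepsilon hB(y))_+\le a\delta$.

For a task, put $u_y=\mathbb E_\mu s(x,y)$. Note that $0\le u_y\le V$.

### A.1 Proof of Proposition 3.2

(1) Let $P,Q$ be the joint laws on neighboring datasets. The measure $(P_i-e^{\varepsilon_0}Q_i)_+$ has mass at most $\delta_0$. Enlarge it to a measure $B_i$ of mass exactly $\delta_0$. Then $A_i=e^{\varepsilon_0}Q_i+B_i-P_i$ is nonnegative, and its mass does not depend on $i$.

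Choose $A,B$ with these marginals. Then $P+A\equiv e^{\varepsilon_0}Q+B$. For every event $S$, inequality (2) gives
$$hP(S)\le e^\varepsilon\big(e^{\varepsilon_0}hQ(S)+\delta_0\big)+(e^{\varepsilon_0}+\delta_0)\delta.$$

(2) Given $P\equiv Q$, draw the models from $P$ or from $Q$ according to one bit of one record. Each model is $0$-DP, so it meets its budget. Hence $\mathcal H_{\varepsilon'}(hP,hQ)\le\delta'$. ∎

### A.2 Proof of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Each measure $B_i=(m_i+V-\mathbb Em_i)\mu_i$ has mass $V$. Let $B$ have these marginals.

Fix $y$. The measure $s(\cdot,y)\mu$ has marginals $v_i(\cdot,y)\mu_i\le B_i$, and each deficit has mass $V-u_y$. So $s(\cdot,y)\mu+A_y\equiv B$ for some $A_y\ge0$. Applying (2) to the indicator of $y$ gives
$$\sum_x\mu(x)s(x,y)h(y\mid x)\le e^\varepsilon hB(y)+V\delta.$$
Summing over $y$ yields $\operatorname{val}(h)\le KV$, where $K=e^\varepsilon+|\mathcal Y|\delta$.

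Every probability vector $c$ on $\mathcal X\times\mathcal Y$ has the form $\mu(x)s(x,y)$ for some task. Therefore
$$\max_c\min_g\sum_{x,y}c(x,y)\big(h(y\mid x)-Kg(y\mid x)\big)\le0,$$
where $g$ ranges over the compact convex set of selection rules. The minimax theorem gives a single $g$ with $h\le Kg$. If $K=1$, both kernels sum to one, so $h=g$. ∎

*Proof of Corollary 4.2.* We may assume the alphabet has at least two elements. Let $P\equiv Q$, fix $y$, and choose $z\ne y$. Put $\bar z=(z,\dots,z)$ and $r=e^{\varepsilon_0}/(1+e^{\varepsilon_0})$. The laws
$$rP+(1-r)\mathbf 1_{\bar z}\qquad\text{and}\qquad(1-r)Q+r\mathbf 1_{\bar z}$$
have marginals within a factor $e^{\varepsilon_0}$ of each other. Privacy and unanimity give $r\,hP(y)\le e^{\varepsilon_0}(1-r)\,hQ(y)$, that is, $hP(y)\le hQ(y)$.

Thus $h$ has overhead $(0,0)$ and is a selection rule. Unanimity then forces $h_i(z\mid z)=1$ for all $z$ whenever $\pi_i>0$. ∎

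### A.3 Proof of Theorem 5.1

For part 1, fix $z\in\mathcal X$. For every $x$,
$$\mathbf 1_x+(N-1)\mathbf 1_z\equiv\sum_{i=1}^N\mathbf 1_{(x_i,z_{-i})}.$$
Apply (2) with $\varphi=s(x,\cdot)$ and average over $x\sim\mu$. Each kernel $x\mapsto h(\cdot\mid x_i,z_{-i})$ is a selection rule, so it has value at most $V$. This proves the claim.

For part 2 we may assume $\eta<1$, since $1+t(\operatorname{val}(h)-V)>0$.

**Step 1: Two reweightings that cancel.** Put $b_i=m_i+2V-\mathbb Em_i$. Then $\mathbb Eb_i=2V$ and
$$b_i(a)\ge m_i(a)+V\ge|v_i(a,y)-u_y|.$$
Define
$$\rho_i=\frac{b_i\mu_i}{2V},\qquad z_y(x)=t\big(s(x,y)-u_y\big),\qquad r_{i,y}(a)=-\frac{v_i(a,y)-u_y}{R\,b_i(a)},\qquad\gamma=2tRV.$$
The function $z_y$ has mean zero under $\mu$ and takes values in $[-tV,t]$. The function $r_{i,y}$ has mean zero under $\rho_i$, and $|r_{i,y}|\le1/R$. So $(1+z_y)\mu$ and $(1+r_{i,y})\rho_i$ are probability measures.

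The $i$th marginal of $z_y\mu$ is $t(v_i(\cdot,y)-u_y)\mu_i=-\gamma r_{i,y}\rho_i$. Hence
$$\big[(1+z_y)\mu\big]_i+\gamma(1+r_{i,y})\rho_i=\mu_i+\gamma\rho_i.\tag{3}$$
The right side does not depend on $y$.

**Step 2: A random pair with equal marginals.** Draw $\omega=(x^0,x^1,\dots,x^N)$ with independent entries, where $x^0\sim\bigotimes_i\rho_i$ and $x^1,\dots,x^N\sim\mu$. Let
$$P_\omega=\frac1{1+\gamma}\Big(\frac1N\sum_{j=1}^N\mathbf 1_{x^j}+\gamma\mathbf 1_{x^0}\Big).$$
To sample from $Q_\omega$, first choose a uniform permutation $\sigma$ of $[N]$. Then, independently for each $i$, set coordinate $i$ to $x_i^{\sigma(i)}$ with probability $1/(1+\gamma)$, and to $x_i^0$ otherwise. For every $\omega$ we have $P_\omega\equiv Q_\omega$.

Let $\mathbb E_y$ and $\Pr_y$ refer to the law of $\omega$ reweighted by the density
$$W_y(\omega)=\prod_{j=1}^N\big(1+z_y(x^j)\big)\prod_{i=1}^N\big(1+r_{i,y}(x^0_i)\big).$$
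Under this law, $x^1,\dots,x^N$ and the coordinates of $x^0$ remain independent. A sample from $Q_\omega$ takes its coordinates from distinct members of this independent family. By (3),
$$\mathbb E_yQ_\omega=\bar Q:=\bigotimes_i\frac{\mu_i+\gamma\rho_i}{1+\gamma}\qquad\text{for every }y.\tag{4}$$

**Step 3: The weights are rarely large.** For $r=r_{i,y}$, the bound $(1+r)^q\le1+qr$ gives
$$\mathbb E_{\rho_i}(1+r)^{1+q}\le1+q/R^2.$$
For $z=z_y$, Jensen's inequality and $\mathbb E_\mu z=0$ give
$$\mathbb E_\mu(1+z)^{1+q}\le1+\mathbb E_\mu\big[z\big((1+z)^q-1\big)\big].$$
If $z\ge0$, then $(1+z)^q-1\le14q\log(1+t)$, because $e^a-1\le14a$ on $[0,4]$. If $z<0$, then
$$1-(1+z)^q\le q\log\frac1{1-tV}\le q\log(1+2tV)\le q\log(1+t).$$
Also $\mathbb E z_+=\mathbb Ez_-\le tV$. Therefore
$$\mathbb E_\mu(1+z)^{1+q}\le1+15q\,tV\log(1+t).$$
The factor of $W_y$ belonging to $x^1$ is at most $1+t$. Markov's inequality applied to $W_y^q$ now gives
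$$\Pr_y\big(W_y>\Lambda\mid x^1\big)\le\eta.\tag{5}$$

**Step 4: Applying the overhead bound.** For each $\omega$, apply (2) to $P_\omega\equiv Q_\omega$ with $\varphi(y)=W_y\,1\{W_y\le\Lambda\}$. Average over $\omega$ and use (4):
$$\sum_y\mathbb E_y\big[1\{W_y\le\Lambda\}\,hP_\omega(y)\big]\le e^\varepsilon\sum_yh\bar Q(y)+\Lambda\delta=e^\varepsilon+\Lambda\delta.$$
Drop the term $x^0$ from $P_\omega$, and use the symmetry of $x^1,\dots,x^N$ together with (5). The left side is then at least
$$\frac{1-\eta}{1+\gamma}\sum_{x,y}\mu(x)\big(1+z_y(x)\big)h(y\mid x)\ \ge\ \frac{1-\eta}{1+\gamma}\big(1+t(\operatorname{val}(h)-V)\big).$$
This proves (1). ∎

### A.4 Proof of Theorem 6.1

**Step 1: The merger is well defined.** Consider the incidence graph between the lines $x_1,\dots,x_N$ and the points they cover. A cycle would give a closed walk that makes exactly one nonzero move along each of several distinct axes, which is impossible. So the graph is a forest, and
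$$\sum_cn_c\le N+|\{c:n_c\ge1\}|-1.$$
This says that $\sum_c\beta_c\le1$.

**Step 2: Privacy.** Let $P\equiv Q$. Take the uniform law of $(f,\ell)$ as the reference measure. Under it, the indicators $I_c=1\{f(c)=\ell\}$ are independent with mean $1/M$. The density of $hP$ is
$$g_P=1+\frac34\sum_c(\mathbb E_P\beta_c)(MI_c-1)\ \ge\ \frac14,$$
and likewise for $hQ$.

Put $d_c=\mathbb E_P\beta_c-\mathbb E_Q\beta_c$. We have $(N-1)\beta_c=n_c-1\{n_c\ge1\}$, and $\mathbb En_c$ depends only on the marginals. Hence $|d_c|\le1/(N-1)$. Step 1 gives $\sum_c|d_c|\le2$.

Let $T=\sum_cd_c(MI_c-1)$ and $a=(e^\varepsilon-1)/3$. Then $g_P-e^\varepsilon g_Q\le\frac34(T-a)$, so
$$\mathcal H_\varepsilon(hP,hQ)\le\mathbb E(T-a)_+.$$

Put $w=\varepsilon a/(24L)$. The hypothesis says that $M/(N-1)\le w$. Thus the summands of $T$ are bounded by $w$, and their total variance is at most $M\sum_cd_c^2\le2w$.

Take $\lambda=4L/a$, so that $\lambda w=\varepsilon/6$. Use $e^u-1-u\le\frac u2(e^u-1)$ for $u\ge0$, and $e^{\varepsilon/6}-1\le(e^\varepsilon-1)/6=a/2$. Bennett's inequality gives
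$$\log\mathbb Ee^{\lambda T}\le\frac2w\cdot\frac\varepsilon{12}\cdot\frac a2=2L.$$
Therefore
$$\mathbb E(T-a)_+\le\lambda^{-1}\mathbb Ee^{\lambda(T-a)}\le\frac a{4L}e^{-2L}\le e^{\varepsilon-L}=\delta.$$

**Step 3: The task.** Call $f$ *balanced* if every label occupies at most a $2/M$ fraction of every axis-parallel line. The score is 1 if $f$ is balanced and $\ell=f(c)$, and 0 otherwise. This is a function of $(x,y)$, since $x$ determines $c$ on the support of $\mu$.

Given $x_i$, the secret is uniform on that line, so $V\le2/M$. By Hoeffding's inequality, $f$ is unbalanced with probability at most $Nk^{N-1}Me^{-2k/M^2}$, which tends to 0 as $k\to\infty$. The true secret has $\beta_c=1$. So the value is at least $\frac34\Pr(f\text{ is balanced})$, which exceeds $0.6$ for large $k$. ∎

### A.5 Proof of Theorem 6.2

**Step 1: The graph exists.** A free product of finitely many finite groups is residually finite [18]. Apply this to $N$ cyclic groups of order $k\ge2$. We obtain a finite quotient in which no nonempty reduced word with at most $N(w+1)$ syllables is trivial.

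Let the points be the elements of this quotient. Let the blocks of type $i$ be the left cosets of the $i$th factor, each joined to its members. This graph is connected and has the required degrees. A cycle of length $2r$ gives a trivial reduced word with $r$ syllables, so the girth exceeds $N(w+1)$.

**Step 2: Properties of the votes.** Summing over one pair of coordinates at a time gives
$$\sum_z\chi(z)=\sqrt M,\qquad\Big|\sum_z\chi(z)(-1)^{\langle a,z\rangle}\Big|=\sqrt M,\qquad\sum_z\chi(z)\chi(z+a)=M\,1\{a=0\}.$$
These identities imply the following.

- (a) $\nu$ is a probability distribution with $\nu\le2/M$. Its nontrivial Fourier coefficients have modulus $1/(\sqrt M+1)\le1/3$.
- (b) $\psi$ takes values in $[-2,1]$, equals 1 on the support of $\nu$, and sums to 1.
- (c) $\mathbb E_{z\sim\nu}\psi(a+z)=1\{a=0\}$ for every $a\in\mathbb G$.

**Step 3: Nonnegativity on every input.**

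**Lemma A.1.** For every $x\in\mathcal X$,
$$\Pr\big(\min_\ell p_x(\ell)<0\big)\le\eta_0:=Me^{-2N/(81M^2)}+M^N3^{-w}.$$

*Proof.* Write $\partial x_i=o+B_i$. The blocks $B_i$ are distinct, since their types differ. For $\alpha\in\mathbb F_2^N$, put $x_\alpha=\sum_i\alpha_ix_i$.

*A forest.* Start with an edge set $F$ consisting of one edge at each $B_i$. While some $\alpha$ satisfies $0<|x_\alpha\setminus F|<w$, replace $F$ by $F\cup x_\alpha$. Each round strictly enlarges the subspace $\{\alpha:x_\alpha\subseteq F\}$, so there are at most $N$ rounds. At the end $|F|\le N(w+1)$, so $F$ is a forest. Every $x_\alpha$ either lies in $F$ or has at least $w$ edges outside it.

Root each component of $F$ at a point. Let $\gamma_i$ be the path in $F$ to $B_i$ from the root of its component. This path is nonempty. Define
$$\mathcal A=\{\alpha:\ x_\alpha\subseteq F,\ |\alpha|\text{ even}\},\qquad \mathcal S=\Big\{z\in\mathbb G^N:\ \sum_i\alpha_iz_i=0\text{ for all }\alpha\in\mathcal A\Big\}.$$

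Let $\alpha\in\mathcal A$. Then $\partial x_\alpha=\sum_i\alpha_iB_i$. Since $x_\alpha\subseteq F$, each component of $F$ contains an even number of the blocks $B_i$ with $\alpha_i=1$. The roots therefore cancel in the boundary of $\sum_i\alpha_i\gamma_i$, which also equals $\sum_i\alpha_iB_i$. In a forest, an edge set is determined by its boundary. Hence
$$x_\alpha=\sum_i\alpha_i\gamma_i\qquad\text{for all }\alpha\in\mathcal A.\tag{6}$$

*The edges outside the forest.* Write $Z_i=U_i+T_i+\tau(\gamma_i)$, where
$$U_i=b+\tau(x_i\setminus F),\qquad T_i=\tau(x_i\cap F)+\tau(\gamma_i).$$
The vector $U$ lies in $\mathcal S$ and is independent of $\tau|_F$. The vector $T$ is a function of $\tau|_F$, and it lies in $\mathcal S$ by (6).

We claim that $U$ is nearly uniform on $\mathcal S$. Every character of $\mathcal S$ has the form $z\mapsto(-1)^{\sum_i\langle a_i,z_i\rangle}$. For $j\in[m]$, let $\alpha^j\in\mathbb F_2^N$ list the $j$th bits of $a_1,\dots,a_N$. If the character is nontrivial on $\mathcal S$, then some $\alpha^j\notin\mathcal A$. There are two cases.

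- If $|\alpha^j|$ is odd, then $\sum_ia_i\ne0$. Averaging over $b$ shows that the character has mean zero at $U$.
- Otherwise $x_{\alpha^j}$ has at least $w$ edges outside $F$. Each such edge $\xi$ satisfies $\sum_{i:\xi\in x_i}a_i\neq0$. By independence and (a), the mean has modulus at most $3^{-w}$.

By Fourier inversion, $U$ is within total variation distance $M^N3^{-w}$ of the uniform law on $\mathcal S$. At that cost, replace $U$ by an exactly uniform vector independent of $\tau|_F$. Then $U'=U+T$ is also uniform on $\mathcal S$ and independent of $\tau|_F$, and
$$Z_i=U_i'+\tau(\gamma_i).$$

*A submartingale.* Reorder the indices so that $|\gamma_1|\le\dots\le|\gamma_N|$, and let $\xi_i$ be the last edge of $\gamma_i$. If $\xi_i\in\gamma_j$ with $j\ne i$, then $\gamma_j$ passes through $B_i$ and is strictly longer than $\gamma_i$. So $j>i$.

First reveal $U'$ and the values of $\tau$ on $F\setminus\{\xi_1,\dots,\xi_N\}$. Then reveal $\tau(\xi_1),\dots,\tau(\xi_N)$ in order. At stage $i$, the variable $Z_i$ is a known element plus a fresh sample from $\nu$. By (b) and (c), $\psi(\ell+Z_i)$ lies in $[-2,1]$ and has nonnegative conditional mean.

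Now $p_x(\ell)<0$ requires $\sum_i\psi(\ell+Z_i)<-N/(3M)$. By Azuma–Hoeffding, this has probability at most $e^{-2N/(81M^2)}$. A union bound over $\ell$ finishes the proof. ∎

**Step 4: Privacy.** Consider the signed kernel
$$\tilde h(b,\tau,\ell\mid x)=\Pr(b,\tau)\,p_x(\ell).$$
It is a sum of functions of single coordinates $x_i$, so $\tilde hP=\tilde hQ$ whenever $P\equiv Q$.

By (b), $\|p_x\|_1\le\frac14+\frac32M$. Since $M\ge4$, Lemma A.1 gives $\|h(\cdot\mid x)-\tilde h(\cdot\mid x)\|_1\le2M\eta_0$ for every $x$. Thus
$$\mathcal H_0(hP,hQ)=\tfrac12\|hP-hQ\|_1\le2M\eta_0\le2M^2\delta^2+2M^{N+1}3^{-w}.$$
The first term is at most $\delta/2$, because $M^2\le N$ and $\delta\le1/(4N)$. Choose $w$ so that the second is also at most $\delta/2$. The overhead is then $(0,\delta)$, and $\eta_0\le\delta/(2M)\le1/64$.

**Step 5: The task.** Call a block *balanced* if $\tau$ takes each value on at most $3k/M$ of its $k$ edges. For a secret $c$ with $\partial c=o+e$, the score is 1 if $\ell=b+\tau(c)$ and all $N$ blocks adjacent to $e$ are balanced. Otherwise it is 0. The tuple $x$ determines $c$, because two blocks share at most one point.

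Given $x_i$ with $\partial x_i=o+B$, the secret is uniform over the $k$ sets $x_i+\xi$, where $\xi$ is an edge at $B$. Fix any output. If $B$ is unbalanced, all $k$ candidates score 0. If $B$ is balanced, at most $3k/M$ of them have label $\ell$. Hence $V\le3/M$.

By (a) and Hoeffding's inequality, some block adjacent to $e$ is unbalanced with probability at most $NMe^{-2k/M^2}$. This is below $1/10$ for large $k$. For the true label $\ell$, each $\ell+Z_i$ is the value of $\tau$ on one edge, so (b) gives $p_x(\ell)\ge3/4$. The value is therefore at least
$$\tfrac34\big(1-\tfrac1{64}-\tfrac1{10}\big)>0.6.\qquad∎$$

### A.6 Proof of Theorem 3.4

**Lower bound.** Let $M=\lceil e^\varepsilon\rceil$, let $x$ be uniform on $\mathbb Z_M^N$, and let the task be to output $x_1+x_2$. Then $V=1/M$. Randomized response applied to this sum has overhead $(\varepsilon,0)$ and value $e^\varepsilon/(e^\varepsilon+M-1)>1/2$. So $G\ge e^\varepsilon\ge1$.

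For $\delta>0$, apply Theorems 6.1 and 6.2, each with the largest admissible $M$. They show that $G$ is at least a constant times each of the other two terms of $\Phi$. If no $M$ is admissible, the corresponding term is bounded by an absolute constant, and $G\ge1$ suffices.

**Upper bound.** Let $\operatorname{val}(h)\ge1/2$. If $\delta=0$, Theorem 4.1 gives $1/V\le2e^\varepsilon$. Assume now that $\delta>0$. Part 1 of Theorem 5.1 gives $1/V\le4Ne^\varepsilon$.

*Case 1: $L\le12(\varepsilon+3)$.* If $\varepsilon\ge1$, then $L\le48\varepsilon$, so $\Phi\ge Ne^\varepsilon/96$. If $\varepsilon<1$, then $N\le e^L\le e^{48}$. In both cases $4Ne^\varepsilon=O(\Phi)$.

*Case 2: $L>12(\varepsilon+3)$.* Set
$$q=\frac1{\max(1,\varepsilon)},\qquad\kappa=e^{-qL/4},\qquad\zeta=\min(1,\varepsilon+8\kappa),$$
$$t=4(e^{\varepsilon+\zeta}-1),\qquad R=\max\big(1,\sqrt{12N/L}\big),\qquad\Lambda=e^{L/2}.$$
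Then $\kappa\le e^{-3}<1/8$, so $\zeta\ge8\kappa$. Also $\log(1+t)\le\varepsilon+3\le L/12$ and $q\log(1+t)\le4$. If $\varepsilon\le1$, then $\varepsilon\le\zeta$ and $t\le26\zeta$. If $\varepsilon>1$, then $\zeta=1$ and $t\le11e^\varepsilon$. In both cases $t\le26\zeta e^\varepsilon$.

We claim that
$$\frac1V\le\max\Big\{4,\ 2t,\ \frac{180\,Nt\log(1+t)}L,\ 104\,e^\varepsilon R\Big\}.\tag{7}$$
Suppose $1/V$ exceeds the first three entries. Then part 2 of Theorem 5.1 applies. Each of the three positive terms in the bracket defining $\eta$ is at most $L/12$, so $\eta\le\kappa$. Moreover,
$$1+t(\operatorname{val}(h)-V)\ge1+t/4=e^{\varepsilon+\zeta},\qquad \Lambda\delta=e^{\varepsilon-L/2}\le\kappa e^\varepsilon.$$
Inequality (1) gives $(1-\kappa)e^\zeta\le(1+2tRV)(1+\kappa)$. Taking logarithms yields $\zeta\le2tRV+3\kappa$. Hence
$$\zeta/2\le2tRV\le52\,\zeta e^\varepsilon RV,$$
which proves (7).

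It remains to bound each entry of (7) by $O(\Phi)$. The first two are $O(e^\varepsilon)$.

If $\varepsilon>1$, the third is $O(\varepsilon e^\varepsilon N/L)$ and the fourth is $O(e^\varepsilon(1+N/L))$. Both are $O(\Phi)$.

If $\varepsilon\le1$, the fourth is $O(1+\sqrt{N/L})$ and the third is $O((\varepsilon^2+\kappa^2)N/L)$. Here $\kappa^2=e^{-L/2}\le N^{-1/2}$, so $\kappa^2N/L\le\sqrt{N/L}$. Again both are $O(\Phi)$. ∎
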